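\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Exact Asymptotics for High-Dimensional Distribution Generation Through ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, including the leading constant, the smallest Wasserstein error with which ReLU networks of a given size generate all distributions on $[0,1]^d$ from a scalar uniform input. Consider networks with $M$ nonzero weights, depth $L$, and quantization step $\Delta$, where $\Delta=0$ stands for real weights. Under growth conditions on $L$ and $\Delta$, the optimal worst-case error is asymptotic to $(h/(\omega_dM\beta))^{1/d}$. Here $\beta=\min\{\log(M/\Delta^2),\frac L2\log M\}$, $\omega_d$ is the volume of the unit ball, and $h$ is the constant in a limit theorem that we prove for the metric entropy of Wasserstein space. For the distance of order one, $1/16\le h\le10$ in every dimension. Inputs of higher dimension do not lower the constant. If $d$ grows proportionally to $\log M$, we show that the optimal error is given by a worst-case distortion-rate function.
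\end{abstract}

\section{Introduction}

A generative network turns samples from a simple source into samples from a complicated target, which often lives in a space of higher dimension. A basic question is how large the network must be to reach a prescribed accuracy.

Bailey and Telgarsky \cite{BT} used sawtooth functions to spread a scalar uniform distribution over a cube. Building on \cite{PMB}, Perekrestenko, Eberhard, and B\"olcskei extended this to arbitrary targets on $[0,1]^d$. Their main result \cite[Theorem VIII.1]{PEB} provides ReLU networks with $O(n^d+sn^{d-1})$ nonzero weights, depth $O(sd)$, and quantization step of order $n^{-3}$, whose Wasserstein error is at most $(\frac52+2^{-s})\sqrt d/n$. Thus $M$ weights give error $O(M^{-1/d})$, and accuracy $\eps$ takes $O(\eps^{-d}\log^2\eps^{-1})$ bits. Yang, Li, and Wang \cite{YLW} obtained the order $M^{-1/d}$ with real weights, for all finite Wasserstein orders and with a free choice of width and depth. Rectifiable targets are treated in \cite{RBPB}. More recently, Huang, Pang, Wang, and Lin \cite{HPWL} proved that the optimal order for a fixed recurrent layer iterated $t$ times is $t^{-1/d}$. They describe the target by $O(\eps^{-d})$ bits, which matches the packing bound of \cite{BB} up to a constant factor.

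In function approximation, it is known that bit extraction \cite{BMM,BHLM} lets deep networks outperform the rate suggested by their number of weights \cite{Yar,SYZ,Nag}. The roles of sparsity and precision are studied in \cite{OB,OSB}. These results, like those above, determine orders of magnitude. Quantization theory offers more: Zador's theorem \cite[Theorem 6.2]{GL} identifies the limit of the normalized error of the best $n$-point approximation of a distribution.

Our purpose is to prove a limit theorem of this kind for generative networks. Allow $M$ nonzero weights, depth $L$, and quantization step $\Delta$, in the model of \cite{PEB}. We show that, as $M\to\infty$,
\begin{equation}\label{eq:main}
\sup_{\nu}\,\inf_{\Phi}W_p(\Phi\#U,\nu)\sim\Big(\frac{h_{d,p}}{\omega_dM\beta}\Big)^{1/d},
\qquad
\beta=\min\Big\{\log\frac M{\Delta^2},\ \frac L2\log M\Big\},
\end{equation}
where $\nu$ ranges over all distributions on $[0,1]^d$ and $\omega_d$ is the volume of the unit ball. The formula covers unrestricted depth with up to $o(M)$ bits per weight, including a fixed finite set of weights. It also covers real weights at every depth $L\to\infty$ with $L=M^{o(1)}$. The constant $h_{d,p}$ is independent of $L$ and $\Delta$, and lies in $[1/16,10]$ whenever $p\le d$. So (\ref{eq:main}) improves the bounds of \cite{PEB,YLW} by a factor of order $\beta^{1/d}$, which tends to infinity, and no constant factor remains to be gained. The lower bound holds for every source of dimension at most $M$. This gives an exact form to the thesis of \cite{PEB} that a scalar input costs nothing. We also find the optimal error when $d$ grows with $\log M$. The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:high}, and the matching lower bounds are Theorem~\ref{thm:converse}.

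The proof has three parts. First, we show that the normalized metric entropy of Wasserstein space converges, by a subdivision argument of the kind used for Zador's theorem. Second, we turn an almost optimal code into a network in which almost every weight carries $(1-o(1))\beta$ bits. This follows Lupanov's principle of local coding \cite{Lup}. Storing information in the positions of wires is classical in circuit complexity \cite{Pip}, and we combine it with bit extraction, Walker's alias method \cite{Wal}, and the two-level blocking of succinct data structures \cite{Jac}. Third, we prove that no network carries more. For real weights, the layer-by-layer count of sign patterns in \cite{BMM,BHLM} gives $L\log M$ bits per weight, twice the true value. We replace it by a bound in terms of the number of paths in the network.

We do not evaluate $h_{d,p}$ in closed form. For fixed $d$, the leading constant for real weights at bounded depth, or at depth $M^{\Omega(1)}$, is not addressed.

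\section{Definitions and notation}

Logarithms are binary, $[a:b]$ is the set of integers from $a$ to $b$, and $\chi(\cdot)$ is the indicator of a statement. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. The closed Euclidean ball is $B(x,t)$, the volume of $S\subseteq\R^d$ is $|S|$, and $\omega_d=|B(0,1)|$. The set of distributions on $S$ is $\cP(S)$, the uniform distribution on $[0,1]$ is $U$, and $f\#\mu$ is the push-forward of $\mu$ by $f$.

Fix $p\in[1,\infty)$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over all couplings of $\mu$ and $\nu$. It is nondecreasing in $p$, and \cite{PEB} considers $p=1$. With $\TV$ denoting total variation distance, we have
\begin{equation}\label{eq:mix}
W_p^p\Big(\sum_im_i\mu_i,\sum_im_i\nu_i\Big)\le\sum_im_iW_p^p(\mu_i,\nu_i),
\qquad
W_p(\mu,\nu)\le a\,\TV(\mu,\nu)^{1/p}.
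\end{equation}
Here $(m_i)$ is a probability vector, and $\mu,\nu$ live on a common set of diameter $a$. The nearest-point projection $\pi$ onto $[0,1]^d$ satisfies $W_p(\pi\#\mu,\nu)\le W_p(\mu,\nu)$ for $\nu\in\cP([0,1]^d)$.

\begin{definition}[\cite{PEB}]
A ReLU network is a map $\Phi=T_L\circ\rho\circ\dots\circ\rho\circ T_1$, with affine maps $T_\ell$ and with $\rho(x)=\max\{x,0\}$ applied to each component. Its depth is $L$. Its weights are the matrix entries and biases of the $T_\ell$, and its connectivity is the number of nonzero weights. For $\Delta\in\{\frac12,\frac13,\dots\}$, the network is $\Delta$-quantized if each weight, or its reciprocal, belongs to $\Delta\Z\cap[-1/\Delta,1/\Delta]$.
\end{definition}

We regard every network as $0$-quantized and set $\log(1/0)=\infty$. The value $L=\infty$ will mean that depth is unrestricted.

\begin{definition}
A network is within the budget $(M,L,\Delta)$ if it is $\Delta$-quantized, has connectivity at most $M$, and has depth at most $L$. Define $\beta$ as in (\ref{eq:main}), and let $L_0=1+\log M/\log(1/\Delta)$. A budget with $L=L(M)$ and $\Delta=\Delta(M)$ is regular if one of the following holds as $M\to\infty$:
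\begin{itemize}
\item[] (R1)\quad $L=\infty$ and $\log(1/\Delta)=o(M)$;
\item[] (R2)\quad $L/L_0\to\infty$ and $\log L=o(\log M)$.
\end{itemize}
\end{definition}

For regular budgets and large $M$,
\begin{equation}\label{eq:reg}
\log M\le\beta\le M,\qquad L_0=O(\log M),\qquad \beta L_0^2=o(M).
\end{equation}
The last relation holds because $L_0\le2$ if $\Delta\le1/M$, and $\beta\le3\log M$ otherwise.

\begin{definition}
For $S\subseteq[0,1]^d$, an $\eps$-net is a set of distributions such that every $\nu\in\cP(S)$ is within $W_p$-distance $\eps$ of one of them. The metric entropy $H(S,\eps)$ is the logarithm of the least cardinality of an $\eps$-net, and $H(\eps):=H([0,1]^d,\eps)$. We call $S$ a Jordan set if it is Borel and its boundary has volume zero.
\end{definition}

After applying $\pi$, we may assume that the elements of a net live on $[0,1]^d$.

\section{Sawtooth functions and bit strings}

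Sawtooth functions will serve both to obtain random bits from the input and to read stored data. On $[0,1]$, let $g(x)=\min\{2x,2-2x\}$ and let $g_i$ be its $i$th iterate, with $g_0(x)=x$. Put
\[
\gamma_i(x)=\chi\big(g_i(x)>\tfrac12\big),\qquad
\psi_\tau(z)=\rho\Big(\frac{z-1/2}\tau\Big)-\rho\Big(\frac{z-1/2}\tau-1\Big).
\]

\begin{lemma}\label{lem:saw}
Let $n,k\ge1$, $\tau>0$, and $x\in[0,1]$.
\begin{itemize}
\item[(a)] The string $(\gamma_0,\dots,\gamma_{n-1})$ is constant on each open dyadic interval of length $2^{-n}$. This defines a bijection between these intervals and $\{0,1\}^n$.
\item[(b)] If $\dist(x,2^{-n}\Z)\ge\tau$, then $\gamma_i(x)=\psi_\tau(g_i(x))$ for $i<n$.
\item[(c)] $g_n(2^{i-n}x)=g_i(x)$ for $0\le i\le n$.
\item[(d)] The function $g_n$ is realized by a network of depth $\lceil n/k\rceil+1$ and connectivity $O(4^k\lceil n/k\rceil)$, with integer weights of magnitude at most $2^{k+1}$.
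\end{itemize}
\end{lemma}

\begin{proof}
The bit $\gamma_0$ identifies a half of $[0,1]$, and $g$ maps each half affinely onto $[0,1]$. Induction gives (a). On each dyadic interval of length $2^{-i}$, the function $g_i$ has slope $\pm2^i$ and equals $1/2$ at the midpoint. That midpoint lies in $2^{-n}\Z$ for $i<n$, so $|g_i(x)-1/2|\ge\tau$, which gives (b). Part (c) follows from $g(y)=2y$ for $y\le1/2$. For (d), compose $\lceil n/k\rceil$ functions
\[
g_j(x)=\rho(2^jx)+2\sum_{i=1}^{2^j-1}(-1)^i\rho(2^jx-i),\qquad j\le k,
\]
and merge consecutive affine maps.
\end{proof}

\section{The metric entropy of Wasserstein space}

This section determines the number of bits needed to describe a distribution. Constants $C$ depend only on $d$ and $p$. We begin with one tool for upper bounds and one for lower bounds.

\begin{lemma}\label{lem:glue}
Let $S$ be covered by $k$ subcubes of $[0,1]^d$ of side $\alpha$. For $r>0$ and $0<\tau\le1/2$,
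\[
H(S,\alpha r+\tau)\le kH(r)+Ck\log(k/\tau).
\]
\end{lemma}

\begin{proof}
Write $\nu=\sum_im_i\nu_i$ with $\nu_i$ on the $i$th cube. Replace each $\nu_i$ by an element of a rescaled optimal $r$-net. Then round $(m_i)$ to a probability vector with entries in $T^{-1}\Z$, where $T=\lceil k(\sqrt d/\tau)^p\rceil$. Rounding costs at most $k/T$ in total variation and has at most $(T+1)^k$ outcomes. Now apply (\ref{eq:mix}).
\end{proof}

Since $H(\sqrt d)=0$, the lemma shows in particular that $H$ is finite.

\begin{lemma}\label{lem:phi}
For every distribution $\mu$ and all points $x_1,\dots,x_N$,
\[
W_1\Big(\mu,\frac1N\sum_i\delta_{x_i}\Big)\ge\frac1N\sum_i\phi(x_i),
\qquad\text{where}\quad
\phi(x)=\int_0^\infty\rho\big(1-N\mu(B(x,t))\big)\,dt.
\]
\end{lemma}

\begin{proof}
A coupling decomposes $\mu$ as $\frac1N\sum_i\mu_i$, where the distribution $\mu_i$ is sent to $x_i$. As $\mu_i\le N\mu$, we have $\int\|y-x_i\|\,d\mu_i(y)=\int_0^\infty(1-\mu_i(B(x_i,t)))\,dt\ge\phi(x_i)$.
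\end{proof}

\begin{theorem}\label{thm:entropy}
There is a finite constant $h_{d,p}\ge1/16$ such that, for every nonempty Jordan set $S\subseteq[0,1]^d$,
\[
\lim_{\eps\to0}\omega_d\,\eps^dH(S,\eps)=h_{d,p}|S|.
\]
If $p\le d$, then $h_{d,p}\le10$.
\end{theorem}

\begin{proof}
\emph{Step 1: the cube.} Put $f(\eps)=1+\eps^dH(\eps)$. Let $r\le1/2$ and $r^4\le\eps\le r^2$. The integer $j=\lceil r/((1-r)\eps)\rceil$ satisfies $r/j+r\eps\le\eps$ and $j\eps\le r(1+3r)$. Lemma~\ref{lem:glue} with $k=j^d$ and $\tau=r\eps$ gives
\[
\eps^dH(\eps)\le(1+3r)^d\big(r^dH(r)+Cr^d\log(1/r)\big).
\]
Hence $f(\eps)\le e^{C\sqrt r}f(r)$. Every $\eps\le r^2$ is reached by steps of this kind along $r,r^2,r^4,\dots,r^{2^i},\eps$, and the square roots of these numbers sum to $O(\sqrt r)$. With a larger $C$, we obtain $\limsup_{\eps\to0}f(\eps)\le e^{C\sqrt r}f(r)$. Letting $r\to0$ along a sequence that attains $\liminf f$ shows that $f$ has a finite limit. Define $h=h_{d,p}=\lim\omega_d\eps^dH(\eps)$.

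\emph{Step 2: Jordan sets.} Cover $S$ by the $k$ dyadic cubes of side $\alpha$ that meet it. Lemma~\ref{lem:glue} with $\tau=\eps^2$ gives $\limsup\omega_d\eps^dH(S,\eps)\le hk\alpha^d$, and the right side tends to $h|S|$ as $\alpha\to0$. The same bound applies to $S'=[0,1]^d\setminus S$, which we may assume nonempty. Splitting a distribution between $S$ and $S'$ and rounding the two masses gives
\[
H(\eps+\eps^2)\le H(S,\eps)+H(S',\eps)+O(\log(1/\eps)).
\]
Thus $\liminf\omega_d\eps^dH(S,\eps)\ge h-h|S'|=h|S|$.

\emph{Step 3: $h\ge1/16$.} Let $N=\lfloor1/(16\omega_d\eps^d)\rfloor\ge1$ and fix $\mu$. For $v\in(0,1)$, let $r(x,v)$ be the least $t\ge0$ with $N\mu(B(x,t))\ge v$. Take $X$ uniform on $[0,1]^d$ and, independently, $V$ uniform on $(0,1)$. Then $\phi(x)=\E\,r(x,V)$, and
\[
\PP(r(X,V)\le t)\le N\,\E\mu(B(X,t))\le N\omega_dt^d.
\]
So $N\omega_dr(X,V)^d$ stochastically dominates $V$. Since $\E V^{-1/2}=2$, Jensen's inequality yields $\E\phi(X)^{-d/2}\le2\sqrt{N\omega_d}$. Let $\nu$ be the empirical distribution of $N$ independent copies $X_i$ of $X$. By Lemma~\ref{lem:phi}, the arithmetic-geometric mean inequality, and Markov's inequality,
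\[
\PP(W_p(\mu,\nu)\le\eps)\le\PP\Big(\prod_i\phi(X_i)\le\eps^N\Big)\le\big(2\sqrt{N\omega_d\eps^d}\big)^N\le2^{-N}.
\]
Every $\eps$-net therefore has at least $2^N$ elements.

\emph{Step 4: $h\le10$ for $p\le d$.} By monotonicity we may take $p=d$. Fix $\eta>0$. We claim that there is a constant $\Gamma$ and, for arbitrarily large $N$, a family of $\Gamma$ sets of at most $N$ points each, such that every $\nu\in\cP([0,1]^d)$ satisfies
\begin{equation}\label{eq:quant}
\omega_d\int\dist(x,Y)^d\,d\nu(x)\le(1+\eta)/N
\end{equation}
for some member $Y$ of the family.

To see this, let $\Lambda$ be the $\Z^d$-periodic extension of $n$ independent uniform points, and put $u(x)=\omega_d\dist(x,\Lambda)^d$. We have $\dist(x,\Lambda)\le\sqrt d$, and $\PP(u(x)>v)=(1-v)^n$ for $v\le\omega_d2^{-d}$. Thus $\E u(x)\le1/n+o(1/n)$. Fix $n$ and $\Lambda$ such that the mean of $u$ over a period is below $(1+\eta)/n$. By uniform continuity, the average of $u(x-z)$ over the points $z$ of a sufficiently fine finite grid is at most $\theta/n$ for all $x$, with some $\theta<1+\eta$. For each such $z$, let $Y$ consist of the points of $(\Lambda+z)/k$ within distance $\sqrt d/k$ of the cube. There are at most $N=n(k+2d+1)^d$ of them. The average over $z$ of the left side of (\ref{eq:quant}) is at most $\theta/(nk^d)$. Taking $k$ large proves the claim.

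Given $\nu$, choose $Y$ satisfying (\ref{eq:quant}), and let $m_i$ be the masses of its Voronoi cells. From the $i$th cell, move mass $\lfloor15Nm_i\rfloor/(15N)$ to the corresponding point of $Y$. The integers $\lfloor15Nm_i\rfloor$ can be chosen in at most $\binom{16N}N\le(16e)^N$ ways. They determine the mass of the unmoved part of $\nu$, which is at most $1/15$. Normalize that part and approximate it from an optimal $\eps'$-net, where $\omega_d(\eps')^d=5/N$. By (\ref{eq:mix}), the total error is at most the number $\eps$ given by $\omega_d\eps^d=(4/3+\eta)/N$. Consequently,
\[
H(\eps)\le\log\Gamma+N\log(16e)+H(\eps').
\]
Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. This gives $\frac34h\le\log(16e)+\frac15h$, so $h<10$.
\end{proof}

\section{Approximation of arbitrary distributions by lookup programs}

An optimal net need not admit a small decoder. We now construct an almost optimal code from which a sample can be drawn by a bounded number of table lookups.

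\begin{definition}
A table with $N$ entries of length $\ell$ is a map $F:[0:N-1]\to\{0,1\}^\ell$. Its size is $N\ell$. A lookup program starts with a string of independent fair bits and runs through a fixed list of tables. In each step, it reads prescribed positions of the current string as the binary expansion of an address $e$ and appends $F(e)$. The address must always lie in the domain of $F$. At the end, $d$ prescribed disjoint tuples of positions are read as the binary digits of a point in $[0,1)^d$, the output. The length of the program is that of its final string.
\end{definition}

\begin{lemma}[Alias method \cite{Wal}]\label{lem:alias}
Let $(m_i)$ be a probability vector on $[0:2^k-1]$ and let $b\ge1$. There are $t_i\in[0:2^b-1]$ and $a_i\in[0:2^k-1]$ with the following property. Draw $i\in[0:2^k-1]$ and $u\in[0:2^b-1]$ uniformly and independently, and return $i$ if $u<t_i$ and $a_i$ otherwise. The result has distribution within $2^{-b}$ of $(m_i)$ in total variation, and is never an index of mass zero.
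\end{lemma}

\begin{proof}
We write the vector as $2^{-k}\sum_i(\theta_i\delta_i+(1-\theta_i)\delta_{a_i})$ with $\theta_i\in[0,1)$ by removing indices one at a time. Throughout, the remaining masses have average $2^{-k}$. If one of them is $\theta_i2^{-k}<2^{-k}$, take the deficit from an index $a_i$ whose remaining mass exceeds $2^{-k}$, and remove $i$. If all equal $2^{-k}$, give each of them $\theta_i=0$ and $a_i=i$. Finally, set $t_i=\lfloor2^b\theta_i\rfloor$.
\end{proof}

The method needs one table $i\mapsto(t_i,a_i)$, a comparison, and a selection. The last two are also lookups. Cut the strings into pieces of at most $c$ bits and treat corresponding pieces together with one carry or control bit. Each piece then takes one step, using a table with at most $2^{2c+1}$ entries.

\begin{theorem}\label{thm:program}
Let $S\subseteq[0,1]^d$ be a Jordan set with $|S|>0$, and put $s=\log(1/\eps)$. For every $\nu\in\cP(S)$ there is a lookup program with $O(1)$ steps and length $O(s)$ whose output distribution $\mu$ satisfies $W_p(\mu,\nu)\le(1+o(1))\eps$. One of its tables has entries of length $O(\sqrt s)$ and size $(1+o(1))H(S,\eps)$. All others have size $o(\eps^{-d})$. These estimates hold as $\eps\to0$, uniformly in $\nu$.
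\end{theorem}

\begin{proof}
Partition $[0,1]^d$ into dyadic \emph{superblocks} of side $\alpha_1$, and these into dyadic \emph{blocks} of side $\alpha_2$, where
\[
(\alpha_1/\eps)^d\asymp s^2,\qquad(\alpha_2/\eps)^d\asymp\sqrt s.
\]
Number the superblocks that meet $S$ by $[0:N_1-1]$, so that $N_1\sim|S|\alpha_1^{-d}$. Label the blocks of a superblock by the $O(\log s)$ binary digits of their relative position. A superblock number followed by a label is an address in $[0:N_2-1]$, where $N_2\sim|S|\alpha_2^{-d}$. Write $\nu=\sum_im_i\sum_jm_{j|i}\nu_{ij}$, with $\nu_{ij}$ on block $j$ of superblock $i$. Conditional distributions on null sets are chosen arbitrarily. The program has four stages and uses fresh fair bits for each random choice.

\emph{Stage 1.} Draw $i$ from $(m_i)$ by Lemma~\ref{lem:alias}, with total variation error at most $\eps^{2p}$. Here $(m_i)$ is padded with zeros to a length that is a power of two. The padding indices are never drawn. Then look up the corner of superblock $i$. Both tables have size $O(N_1s)=o(\eps^{-d})$.

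\emph{Stage 2.} Draw $j$ from $(m_{j|i})_j$, with total variation error at most $s^{-3p}$. The alias tables for all $i$ form a single table of size $O(N_2\log s)=o(\eps^{-d})$. In both stages, comparisons and selections use pieces of $\lfloor s/4\rfloor$ bits. They take $O(1)$ steps with tables of size $O(s\eps^{-1/2})$.

\emph{Stage 3.} Fix an optimal $r$-net for the unit cube, where $r=\eps/\alpha_2\asymp s^{-1/(2d)}$. At address $(i,j)$, look up the index of a net element within $r$ of the rescaled $\nu_{ij}$. By Theorem~\ref{thm:entropy}, the entries have length $\ell=\lceil H(r)\rceil\asymp\sqrt s$, and
\[
N_2\ell\sim|S|\alpha_2^{-d}\,\frac{h_{d,p}}{\omega_dr^d}\sim H(S,\eps).
\]

\emph{Stage 4.} By rounding positions and masses, each net element is within $1/s$ of the uniform distribution on a list of $2^c$ points of $[0,1)^d$, repetitions allowed. Here $c=O(\log s)$, and each point has $O(\log s)$ binary digits. Using the index from Stage~3 and $c$ fair bits, look up a point of the corresponding list. This table has size $2^{\ell+c}O(\log s)=\eps^{-o(1)}$.

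In each coordinate, output the digits of the corner, then those of the label, then those of the point from Stage~4. The output distribution is $\mu=\sum_i\tilde m_i\sum_j\tilde m_{j|i}\mu_{ij}$, where $\tilde m_i$ and $\tilde m_{j|i}$ are the probabilities realized in Stages~1 and~2. Replace first $\nu_{ij}$, then $m_{j|i}$, and then $m_i$ by their approximations. By (\ref{eq:mix}),
\[
W_p(\mu,\nu)\le\alpha_2(r+1/s)+\sqrt d\,\alpha_1s^{-3}+\sqrt d\,\eps^2=(1+o(1))\eps.\qedhere
\]
\end{proof}

\section{Realization of lookup programs through quantized networks}

In this section we show that a network can hold almost $\beta$ bits of a table per weight. Fix a regular budget and put
\[
w=\lceil\log M\rceil,\qquad t=w^3,\qquad q=\lfloor\log(M/t^2)\rfloor\sim\log M.
\]
The quantities passed between subnetworks will be nonnegative. Each can therefore be held by its own neuron and carried forward at a cost of one weight per layer.

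Call a network \emph{auxiliary} if it is used on nonnegative inputs and its weights have the form $j2^{-i}$, with integers $|j|\le2^{O(\beta)}$ and $0\le i\le O(\beta)$.

\begin{lemma}\label{lem:aux}
An auxiliary network can be replaced by a $\Delta$-quantized one, at the cost of a factor $O(L_0^2)$ in connectivity and $O(L_0)$ in depth.
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Let $a=2^{\lfloor\log(1/\Delta)\rfloor}$, so that $\beta/\log a=O(L_0)$. Up to sign, each weight is a sum of $O(L_0)$ terms $ca^e$ with integers $0\le c<a$ and $|e|=O(L_0)$. The numbers $c$, $a$, and $1/a$ are permitted weights. Multiplication of a nonnegative value by one term is thus realized by a chain of $O(L_0)$ neurons. Pad all chains to equal length with weights $1$, and put the sign on the last weight. Chains for biases start from a neuron with constant value $1$.
\end{proof}

By (\ref{eq:reg}), an auxiliary network of connectivity $O(M/t+\beta)$ needs only $o(M)$ quantized weights. The next lemma stores $n$ bits in each wire of one layer: $q$ bits in its endpoint and $n-q$ bits in its value.

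\begin{lemma}\label{lem:lookup}
Let $n$ be an integer with $q\le n\le\min\{\beta,\,q+2\log(1/\Delta)\}$. Let $F$ be a table with $N$ entries of length $\ell\le w/2$. Put $m=\lfloor n/\ell\rfloor$ and $N'=\lceil N/m\rceil$, and assume $N'\le M$. A step that uses $F$ on a string of $O(w)$ bits is performed exactly by a $\Delta$-quantized network of connectivity $N'+o(M)$. Under (R2), its depth is at most $(2+o(1))n/\log M+O(L_0)$.
\end{lemma}

\begin{proof}
Concatenate the entries, $m$ at a time, into $N'$ words, and pad each word to $n$ bits. By Lemma~\ref{lem:saw}(a), word $r\in[0:N'-1]$ equals $(\gamma_0(x_r),\dots,\gamma_{n-1}(x_r))$ for some $x_r=(J_r+\frac12)2^{-n}$ with $J_r\in[0:2^n-1]$. Write
\[
J_r=u_r2^{n-q}+v_r,\qquad0\le u_r<2^q,\qquad0\le v_r<2^{n-q}.
\]

\emph{Step 1: decomposing the address.} Write the address as $e=(it+j)m+c$ with $0\le j<t$ and $0\le c<m$. For integers $e$ and $b$,
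\begin{equation}\label{eq:threshold}
\chi(e\ge b)=\rho(e-b+1)-\rho(e-b).
\end{equation}
The thresholds $b=i'tm$, $0\le i'\le\lceil N'/t\rceil$, yield the indicators $z_{i'}=\chi(i'=i)$ and the remainder $e-itm$. A further $t$ thresholds yield $j$ and $c$. This is an auxiliary network of bounded depth and connectivity $O(M/t)$.

\emph{Step 2: the memory layer.} Introduce neurons indexed by $(j',u)\in[0:t-1]\times[0:2^q-1]$. For each $r=i't+j'<N'$, connect $z_{i'}$ to neuron $(j',u_r)$ with weight $(v_r+1)\Delta$. This weight is permitted because $2^{n-q}\le\Delta^{-2}$. In the next layer, multiply each of these neurons by $1/\Delta$, and call the result $y_{j',u}$. If $\Delta=0$, use the weights $v_r+1$ and $1$ instead. These two layers need $N'+t2^q\le N'+M/t$ weights. We have $y_{j',u}=v_r+1$ if $r=it+j'<N'$ and $u=u_r$, and $y_{j',u}=0$ otherwise.

\emph{Step 3: selecting the word.} For an integer $y\ge0$, we have $\chi(y>0)=y-\rho(y-1)$. So a network can compute
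\[
Y_{j'}=\sum_u\big(y_{j',u}+(u2^{n-q}-1)\chi(y_{j',u}>0)\big),
\]
which equals $J_{it+j'}$, or zero if there is no such word. From now on let $r=it+j$. Then
\[
J_r=\sum_{j'<t}\rho\big(Y_{j'}-2^n|j-j'|\big),\qquad
2^{c\ell-n}x_r=\sum_{c'<m}2^{c'\ell-n}\rho\big(x_r-|c-c'|\big).
\]
These formulas define an auxiliary network of bounded depth and connectivity $O(t2^q+m)=O(M/t+\beta)$.

\emph{Step 4: shifting to the entry.} Apply $g_n$ to $2^{c\ell-n}x_r$. By Lemma~\ref{lem:saw}(c), the result is $g_{c\ell}(x_r)$. Under (R1), use Lemma~\ref{lem:saw}(d) with $k=1$, which gives an auxiliary network of connectivity $O(\beta)$. Under (R2), use
\[
k=\big\lfloor\tfrac12\log(M/(tL))\big\rfloor\sim\tfrac12\log M.
\]
Since $n\le\beta$, we have $\lceil n/k\rceil=O(L)$, and the connectivity is $O(M/t)$. If $\Delta\le1/M$, this network is already $\Delta$-quantized, and its depth is $(2+o(1))n/\log M+O(1)$. Otherwise $n\le3\log M$, so its depth is bounded and becomes $O(L_0)$ after Lemma~\ref{lem:aux} is applied.

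\emph{Step 5: reading the entry.} By Lemma~\ref{lem:saw}(b), the bits of $F(e)$ are $\psi_\tau(g_b(g_{c\ell}(x_r)))$ for $0\le b<\ell$, with $\tau=2^{-n-1}$. Lemma~\ref{lem:saw}(d) with $k=\lfloor w/4\rfloor$ computes them in parallel by an auxiliary network of bounded depth and connectivity $O(w\sqrt M)$.

By Lemma~\ref{lem:aux}, everything except the $N'$ memory wires costs $o(M)$ weights, and Steps 1, 2, 3, and 5 have depth $O(L_0)$. It remains to carry the original string along. Under (R2), this costs $O(wL)=o(M)$ weights. Under (R1), pack the string into one integer for the duration of Step~4, where it costs $O(\beta L_0)=o(M)$ weights. Then recover it digit by digit with (\ref{eq:threshold}), using an auxiliary network of connectivity $O(w^2)$.
\end{proof}

\begin{theorem}\label{thm:realize}
Fix $\eta\in(0,1/2)$. Consider lookup programs with $O(1)$ steps and length $O(\log M)$. Suppose that all tables have size $o(M\beta)$, except possibly one, which has entries of length $o(\log M)$ and size at most $(1-2\eta)M\beta$. For large $M$, there is a network $\Phi$ within the budget such that the output distribution $\mu$ satisfies
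\[
W_p(\Phi\#U,\mu)\le\sqrt d\,M^{-3}.
\]
Here $d$ may depend on $M$. Under (R2), the depth of $\Phi$ is also $O(L_0+\beta/\log M)$, with a constant independent of $\eta$.
\end{theorem}

\begin{proof}
Split each table of size $o(M\beta)$ into $O(1)$ tables with entries of length at most $w/2$. Let the constant $\kappa\ge1$ bound the number of these small tables. Apply Lemma~\ref{lem:lookup} to them with $n=\max\{q,\lfloor\eta\beta/(2\kappa)\rfloor\}$, and to the exceptional table with $n=\max\{q,\lfloor(1-\eta)\beta\rfloor\}$. Both values are allowed, since $(1-\eta)\beta\le q+2\log(1/\Delta)$ for large $M$.

For a small table, $m\ge n/(2\ell)$ gives $N'=o(M)$. For the exceptional table, $m\sim n/\ell$ gives $N'\le(\frac{1-2\eta}{1-\eta}+o(1))M$. The chosen values of $n$ sum to at most $(1-\eta/2)\beta+O(\log M)$. Under (R2), the total depth of the steps is therefore at most
\[
(2+o(1))(1-\eta/2)\frac\beta{\log M}+O(L_0)\le(1-\eta/2+o(1))L.
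\]

Suppose the program uses $b$ fair bits. By Lemma~\ref{lem:saw}(a), the bits $\gamma_0(x),\dots,\gamma_{b-1}(x)$ are fair and independent if $x$ has distribution $U$. We supply the values $\psi_\tau(g_i(x))$, with $\tau=2^{-b-1-\lceil3p\rceil w}$, computed as in Step~5 above. They agree with these bits outside a set of measure $2^{b+1}\tau\le M^{-3p}$. At the end, pass each output digit through $z\mapsto\rho(z)-\rho(z-1)$ and form the binary expansions. Then $\Phi(x)\in[0,1]^d$ for every $x$. These two parts add $o(M)$ weights and depth $O(L_0)$, so $\Phi$ is within the budget. The error bound follows from (\ref{eq:mix}).
\end{proof}

\section{Approximation of arbitrary distributions with generative ReLU networks}

The preceding sections combine to give our main approximation result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $S\subseteq[0,1]^d$ be a Jordan set with $|S|>0$, and let $(M,L,\Delta)$ be a regular budget. For every $\nu\in\cP(S)$ there is a ReLU network $\Phi:\R\to\R^d$ within the budget such that
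\begin{equation}\label{eq:upper}
W_p(\Phi\#U,\nu)\le(1+o(1))\Big(\frac{h_{d,p}|S|}{\omega_dM\beta}\Big)^{1/d}
\end{equation}
as $M\to\infty$, uniformly in $\nu$. If $\log(1/\Delta)\asymp\log M$, the depth of $\Phi$ can be bounded independently of $M$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/3)$ and define $\eps$ by $h_{d,p}|S|/(\omega_d\eps^d)=(1-3\eta)M\beta$. By (\ref{eq:reg}), $\log(1/\eps)\asymp\log M$ and $M^{-3}=o(\eps)$. By Theorem~\ref{thm:entropy}, the program of Theorem~\ref{thm:program} meets the hypotheses of Theorem~\ref{thm:realize}. The resulting network has error at most $(1+o(1))\eps$. Let $\eta\to0$ sufficiently slowly.

If $\log(1/\Delta)\asymp\log M$, then $L_0=O(1)$ and $\beta=\log(M/\Delta^2)=O(\log M)$ for large $M$. Replacing $L$ by $\min\{L,\lceil\log M\rceil\}$ leaves $\beta$ unchanged and ensures (R2). The last assertion of Theorem~\ref{thm:realize} then bounds the depth.
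\end{proof}

For comparison, take $S=[0,1]^d$, $p=1$, and the step $\Delta\asymp\eps^3$ used in \cite{PEB} for accuracy $\eps$. The $O(\eps^{-d})$ weights of \cite[Theorem VIII.1]{PEB} are then reduced to
\[
(1+o(1))\,\frac{h_{d,1}}{(d+6)\,\omega_d}\cdot\frac{\eps^{-d}}{\log(1/\eps)},
\]
at bounded depth. The constant $(h_{d,p}/\omega_d)^{1/d}$ is asymptotic to $\sqrt{d/(2\pi e)}$ as $d\to\infty$, by Theorem~\ref{thm:entropy} and Stirling's formula.

In Theorem~\ref{thm:main} the dimension is fixed. We next let it grow with $\log M$, which corresponds to a fixed resolution $n$ in \cite{PEB}. For a finitely supported distribution $P$ on $[0,1]$, put
\[
D_P(R)=\inf\{\E(X-Y)^2:\ X\text{ has distribution }P,\ I(X;Y)\le R\},\qquad D(R)=\sup_PD_P(R).
\]
Here $I$ is mutual information in bits, and $Y$ takes finitely many values in $[0,1]$. Each $D_P$ is convex, so $D$ is convex and hence continuous on $(0,\infty)$.

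We use the type covering lemma \cite[Lemma 9.1]{CK} in the following form. Let $G\subset\R$ be finite. Suppose every $G$-valued $X$ admits a $G$-valued $Y$ with $I(X;Y)\le R$ and $\E(X-Y)^2\le a^2$. Then $G^d$ is covered by $2^{dR+o(d)}$ balls of radius $a\sqrt d$ with centers in $G^d$.

\begin{theorem}\label{thm:high}
Let the budget be regular, or let $L=\infty$ and $\Delta=0$, in which case we set $\beta=M$. Suppose that $d=d(M)$ satisfies $d^{-1}\log(M\beta)\to R\in(0,\infty)$. For every $\nu\in\cP([0,1]^d)$ there is a network $\Phi$ within the budget such that, uniformly in $\nu$,
\begin{equation}\label{eq:high}
W_p(\Phi\#U,\nu)\le\sqrt d\,\big(\sqrt{D(R)}+o(1)\big).
\end{equation}
\end{theorem}

\begin{proof}
If $L=\infty$ and $\Delta=0$, pass to the regular budget with $\Delta=2^{-\lceil M/\log M\rceil}$, which has the same $R$. In all cases $d\asymp\log M$. Fix $R'\in(0,R)$, $\eta>0$, and a dyadic grid $G\subset[0,1)$ of mesh at most $\eta$. Rounding $Y$ to $G$ does not increase mutual information. So the type covering lemma applies with rate $R'$ and $a=\sqrt{D(R')}+2\eta$. It gives $2^{dR'+o(d)}$ centers in $G^d$ such that every point of the cube is within $\sqrt d(a+\eta)$ of one of them.

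Move $\nu$ to the nearest centers. Draw the index of a center by Lemma~\ref{lem:alias}, with total variation error at most $\eta^p$, and look up its coordinates. Use pieces of $\lfloor dR'/2\rfloor$ bits for comparison and selection. This program has $O(1)$ steps and length $O(d)$. All its tables have size at most $2^{dR'+o(d)}=o(M\beta)$. Theorem~\ref{thm:realize} yields error at most $\sqrt d(a+2\eta+M^{-3})$. Let $\eta\to0$ and $R'\to R$.
\end{proof}

Scalar quantization gives $D(\log n)\le1/(4n^2)$ for integers $n$. With $n^{d+o(d)}$ weights, the error is thus asymptotically at most $\sqrt d/(2n)$ for $\Delta=1/2$, and at most $\sqrt d/(2n^2)$ for real weights. The corresponding bound in \cite{PEB} exceeds $2\sqrt d/n$.

\section{Complexity of generative networks}

We now prove that (\ref{eq:upper}) and (\ref{eq:high}) cannot be improved, even with a different input. A \emph{source} is any distribution $\sigma$ on $\R^m$ with $m\le M$. It may depend on the budget, but not on the target. A network of connectivity $M$ reads at most $M$ inputs, so this also covers independent, identically distributed inputs in any number.

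The key to real weights is the following bound on sign patterns.

\begin{lemma}\label{lem:paths}
Consider a finite directed acyclic graph with at most $\Pi$ directed paths, single nodes included, each having at most $L$ nodes. Define functions of $\theta\in\R^M$ at its nodes by
\[
f_v(\theta)=b_v(\theta)+\sum_{u\to v}a_{uv}(\theta)\,\rho(f_u(\theta)),
\]
where the $a_{uv}$ and $b_v$ are affine. Let $K\ge2$ and $J=\lceil\log((2K)^L\Pi)/\log K\rceil$. As $\theta$ varies, the vector of indicators $\chi(f_v(\theta)>0)$ at the sinks takes at most $(6eLK)^{(J+1)M}$ values.
\end{lemma}

We prove Lemma~\ref{lem:paths} in the appendix. To pass from sign patterns to distributions, we test a packing on finitely many inputs, as is done for recurrences in \cite[Section 4]{HPWL}.

\begin{lemma}\label{lem:count}
Let $\cG$ be the set of distributions $(\pi\circ\Phi)\#\sigma$, with $\Phi$ within the budget. For fixed $d$ and a regular budget, $\cG$ is covered by $2^{(1+o(1))M\beta}$ balls of $W_p$-radius $3\sqrt d\,M^{-3}$. In the setting of Theorem~\ref{thm:high}, $2^{O(M\beta\log^2M)}$ such balls suffice. Both bounds are uniform in the source $\sigma$.
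\end{lemma}

\begin{proof}
\emph{Counting networks.} Delete the hidden neurons whose incoming weights and bias all vanish. At most $M$ hidden neurons remain. List them layer by layer, followed by the outputs. The \emph{wiring} is specified by the number of hidden neurons, the number of nonzero weights entering each neuron, and the origin of each such weight. An origin is an input, a hidden neuron, or the constant $1$. Hence the number of wirings is at most
\[
(M+1)\,2^{2M+d}\,(2M+1)^M=2^{M\log M+O(M)}.
\]
For $\Delta>0$, a nonzero weight has at most $4\Delta^{-2}$ possible values. So $\cG$ has at most $2^{M\log(M/\Delta^2)+O(M)}$ elements. This settles the case $\beta=\log(M/\Delta^2)$. In the remaining cases we allow real weights.

\emph{Reduction to finitely many inputs.} Partition the cube into $M^{3d}$ cells of side $M^{-3}$, such that the cell of $\pi(y)$ is determined by the comparisons $y_i>jM^{-3}$, $0\le j<M^3$. Put $\tau=M^{-3p}$. If the cell masses of two distributions are within $\tau$ in total variation, then (\ref{eq:mix}) shows that their distance is at most $3\sqrt d\,M^{-3}$.

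Choose a maximal subset of $\cG$ with pairwise distances above $3\sqrt d\,M^{-3}$, and one network for each element. This subset is finite, and it suffices to bound its cardinality. Draw $T=\lceil16M^{3d}\tau^{-2}\rceil$ independent inputs from $\sigma$. For each network, the expected total variation distance between the empirical and true cell masses is at most $\sqrt{M^{3d}/T}\le\tau/4$, by the Cauchy--Schwarz inequality. Some choice of inputs therefore makes this distance at most $\tau/2$ for at least half of the networks. These networks assign pairwise different sequences of cells to the $T$ inputs.

\emph{Counting sequences of cells.} Fix a wiring and let $\theta\in\R^M$ list its weights, with unused coordinates if necessary. Form a graph with one copy of the hidden neurons for each of the $T$ inputs. To each copy attach $M^3$ copies of every output neuron, with the thresholds $jM^{-3}$ subtracted. The fixed inputs are absorbed into the $b_v$. The indicators at the sinks then determine the sequence of cells.

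In the original network, a path with $l\ge2$ nodes is determined by $\lceil l/2\rceil$ of its edges. There are thus at most $2LM^{(L+1)/2}$ paths among the hidden and output neurons. The new graph has at most $TM^3$ times as many, so we may take
\[
\log\Pi=\tfrac L2\log M+\log L+O(d\log M).
\]
Under (R2), apply Lemma~\ref{lem:paths} with $\log K=\sqrt{\log(6eL)\log M}$. Then $\log(6eL)=o(\log K)$ and $\log K=o(\log M)$. The logarithm of the number of sequences is at most
\[
M\Big(1+\frac{\log(6eL)}{\log K}\Big)\big(\log\Pi+L\log(2K)+2\log K\big)
=(1+o(1))\,\frac{ML}2\log M+O(dM\log M).
\]
Accounting for the wirings adds $O(M\log M)$. Since $L\to\infty$, both assertions follow under (R2).

Finally, if $L=\infty$ and $\Delta=0$, paths have at most $M+1$ nodes. The same argument with $L=M+1$ and $K=2$ bounds the logarithm by $O(M^2\log^2M)$.
\end{proof}

\begin{theorem}\label{thm:converse}
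For a source $\sigma$, let $\mathcal E_\sigma=\sup_\nu\inf_\Phi W_p(\Phi\#\sigma,\nu)$, where $\Phi$ ranges over the networks within the budget. For the targets and budgets of Theorem~\ref{thm:main} and Theorem~\ref{thm:high}, respectively,
\[
\mathcal E_\sigma\ge(1-o(1))\Big(\frac{h_{d,p}|S|}{\omega_dM\beta}\Big)^{1/d}
\qquad\text{and}\qquad
\mathcal E_\sigma\ge\sqrt d\,\big(\sqrt{D(R)}-o(1)\big),
\]
uniformly in $\sigma$. Both bounds are attained asymptotically by $\sigma=U$. In particular, (\ref{eq:main}) holds for every regular budget.
\end{theorem}

\begin{proof}
If $\mathcal E_\sigma<\eps$, the centers of the balls in Lemma~\ref{lem:count} form an $(\eps+3\sqrt d\,M^{-3})$-net for the targets. For fixed $d$, this gives $H(S,\eps+3\sqrt d\,M^{-3})\le(1+o(1))M\beta$. By Theorem~\ref{thm:entropy}, this fails for large $M$ if $\eps=(1-\eta)(h_{d,p}|S|/(\omega_dM\beta))^{1/d}$ with fixed $\eta\in(0,1)$. The first bound follows.

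For the second bound, we may assume $D(R)>0$. Fix $R<R'<R''$ and $\eta\in(0,1)$ such that $r=\sqrt d(\sqrt{D(R'')}-2\eta)$ is positive. Choose $P$ with $\sqrt{D_P(R'')}>\sqrt{D(R'')}-\eta$. Let $Q$ be uniform on a type class in $(\operatorname{supp}P)^d$ whose type tends to $P$. We claim that
\begin{equation}\label{eq:ball}
Q(B(y,r))\le2^{-dR''+o(d)}\qquad\text{uniformly in }y\in[0,1]^d.
\end{equation}
Round $y$ to a fixed grid of mesh at most $\eta$. For each point $x$ of the type class in $B(y,r)$, the joint type of $x$ and the rounded $y$ has mean squared difference at most $(\sqrt{D(R'')}-\eta)^2<D_P(R'')$. For large $d$, all these joint types have mutual information above $R''$. Otherwise a limit point would contradict the definition of $D_P(R'')$. There are polynomially many joint types, and one with mutual information $I$ accounts for at most a fraction $2^{-dI+o(d)}$ of the type class \cite[Chapter 2]{CK}. This proves (\ref{eq:ball}).

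Let $N=\lceil2^{dR'}\rceil$, and let $\nu$ be the empirical distribution of $N$ independent points $X_i$ with distribution $Q$. Fix $\mu\in\cP([0,1]^d)$. By (\ref{eq:ball}) and Markov's inequality, the event $N\mu(B(X_i,r))>\eta$ has probability at most some $\delta=o(1)$, uniformly in $\mu$. It occurs for at least $\eta N$ indices with probability at most $2^N\delta^{\eta N}\le2^{-N}$. Otherwise Lemma~\ref{lem:phi} gives $W_p(\mu,\nu)\ge(1-\eta)^2r$. Hence $H((1-\eta)^3r)\ge N$.

Since $M\beta\log^2M=o(N)$, Lemma~\ref{lem:count} now implies $\mathcal E_\sigma\ge(1-\eta)^3r-3\sqrt d\,M^{-3}$ for large $M$. Let $\eta\to0$ and $R''\to R$. Attainment for $\sigma=U$ is the content of Theorems~\ref{thm:main} and~\ref{thm:high}.
\end{proof}

When $\beta=\log(M/\Delta^2)$, the count at the start of the proof of Lemma~\ref{lem:count} encodes any network within the budget, by its wiring and weights, in $(1+o(1))M\beta$ bits. For the networks of Theorem~\ref{thm:main}, this equals $(1+o(1))H(S,\eps)$, where $\eps$ is their worst-case error. Generative ReLU networks are therefore an asymptotically optimal code for the class of all distributions on $S$.

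\appendix[Proof of Lemma~\ref{lem:paths}]

As in the classical bounds going back to Warren \cite{War}, we count sign vectors through the common zeros of at most $M$ functions. We then iterate this reduction, using only the predecessors of those functions. We need Milnor's theorem \cite{Mil}: the common zero set in $\R^M$ of any number of polynomials of degree at most $L$ has at most $L(2L-1)^{M-1}\le(2L)^M$ connected components.

Let $V$ be the set of nodes. For $Z\subseteq V$, let $|Z|$ be its cardinality, and let $\pre(Z)$ be the set of nodes from which a path with at least one edge leads into $Z$.

\emph{Step 1: general position.} Choose finitely many $\theta$ that realize all indicator vectors at the sinks. Subtract a small positive constant at each sink, so that these vectors are unchanged and no sink function vanishes at the chosen points. The vectors then persist when sufficiently small constants $\xi_v$ are added to all $b_v$.

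For almost every $\xi\in\R^V$, no $M+1$ of the resulting functions have a common zero. Indeed, suppose $f_v(\theta)=0$ for all $v\in Z$, where $|Z|=M+1$. Deleting the edges that leave $Z$ changes no value at $\theta$. After this deletion, the equations $f_v(\theta)=0$ express $(\xi_v)_{v\in Z}$ as a locally Lipschitz function of $\theta$ and $(\xi_u)_{u\notin Z}$. So $\xi$ lies in a locally Lipschitz image of $\R^{|V|-1}$, which is a null set. We may thus assume that at most $M$ of the $f_v$ vanish at any point.

\emph{Step 2: reduction to common zeros.} Let $n(Z)$ be the number of sign vectors in $\{-,0,+\}^{\pre(Z)}$ attained by $(f_u)_{u\in\pre(Z)}$ on the common zero set of $(f_v)_{v\in Z}$. Let $Z_0\subseteq Y\subseteq V$ with $\pre(Y)\subseteq Y$. We claim that the number of attained sign vectors of $(f_v)_{v\in Y}$ that vanish on $Z_0$ is at most
\begin{equation}\label{eq:reduce}
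(6L)^M\sum_{Z_0\subseteq Z\subseteq Y,\ |Z|\le M}n(Z).
\end{equation}

Write $s\preceq s'$ if $s$ arises from $s'$ by replacing some entries by zero. Each attained vector lies above a minimal attained vector $s$. As $s$ has at most $M$ zeros, at most $3^M$ vectors lie above it. It remains to count the minimal vectors $s$ with a given zero set $Z\supseteq Z_0$.

Let $E\subseteq\R^M$ be the set on which $s$ is attained. By continuity, every point in the closure of $E$ has a sign vector $\preceq s$. Minimality therefore implies that $E$ is closed. Define polynomials $p_v$, $v\in Y$, by the recursion for $f_v$, with $\rho(f_u)$ replaced by $p_u$ if $s_u=+$ and by $0$ otherwise. They have degree at most $L$. Induction along the graph shows that
\[
E=\{\theta:\operatorname{sign}p_v(\theta)=s_v\text{ for all }v\in Y\}.
\]
Hence $E$ is also relatively open in the algebraic set $\{p_v=0,\ v\in Z\}$, and so contains one of its connected components. This algebraic set is determined by $Z$ and the restriction of $s$ to $\pre(Z)$, for which there are at most $n(Z)$ choices. Different vectors $s$ have disjoint sets $E$. Milnor's theorem now gives (\ref{eq:reduce}).

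\emph{Step 3: induction over scales.} Define $\lambda(v)$ recursively as the smallest of $1,K,K^2,\dots$ that is strictly larger than $\sum_{u\in\pre(\{v\})}\lambda(u)$. We show by induction on $j$ that, if $|Z|\le M$ and $\lambda\le K^j$ on $Z$, then
\begin{equation}\label{eq:induct}
n(Z)\le(6eLK)^{jM}\prod_{v\in Z}\frac{\lambda(v)}{K^j}.
\end{equation}
For $j=0$, the set $\pre(Z)$ is empty and $n(Z)\le1$. For $j\ge1$, put $Z_0=\{v\in Z:\lambda(v)<K^j\}$ and $Y=Z_0\cup\pre(Z)$. Then $\pre(Y)\subseteq Y$, and $\lambda\le K^{j-1}$ on $Y$. For $Z'\subseteq Y$ with $|Z'|\le M$, the induction hypothesis gives
\[
n(Z')\le(6eL)^{(j-1)M}K^{jM}\prod_{v\in Z'}\frac{\lambda(v)}{K^j}.
\]
Each vector counted by $n(Z)$ extends to an attained sign vector on $Y$ that vanishes on $Z_0$. By (\ref{eq:reduce}),
\[
n(Z)\le(6L)^M(6eL)^{(j-1)M}K^{jM}\prod_{v\in Z_0}\frac{\lambda(v)}{K^j}\prod_{u\in Y\setminus Z_0}\Big(1+\frac{\lambda(u)}{K^j}\Big).
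\]
The first product equals the product in (\ref{eq:induct}). The second is at most $e^M$, because $\sum_{u\in\pre(Z)}\lambda(u)\le\sum_{v\in Z}\lambda(v)\le MK^j$. This proves (\ref{eq:induct}).

\emph{Step 4: comparison with paths.} Put $\Sigma(v)=\lambda(v)+\sum_{u\in\pre(\{v\})}\lambda(u)$. If $v$ has no predecessor, then $\Sigma(v)=1$. Otherwise $\lambda(v)\le K\sum_{u\in\pre(\{v\})}\lambda(u)$, and so $\Sigma(v)\le2K\sum_{u\to v}\Sigma(u)$. It follows that $\Sigma(v)$ is at most $(2K)^L$ times the number of paths ending at $v$. Hence $\sum_{v\in V}\lambda(v)\le(2K)^L\Pi\le K^J$.

Apply (\ref{eq:reduce}) with $Z_0=\varnothing$ and $Y=V$, and then (\ref{eq:induct}) with $j=J$. The total number of sign vectors is at most
\[
(6L)^M(6eLK)^{JM}\prod_{v\in V}\Big(1+\frac{\lambda(v)}{K^J}\Big)\le e\,(6L)^M(6eLK)^{JM}\le(6eLK)^{(J+1)M}.
\]
This proves the lemma.\hfill$\square$

\end{document}
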